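\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{THE SATURATION TIME OF AN UNDER-LOADED LOSS STORAGE NETWORK}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine for how long the under-loaded storage network of El Kharroubi and El Masmari behaves as if its capacity were infinite. The capacity is $\beta N+O(1)$, and a fixed fraction of it is initially free. The first saturation time is asymptotically exponential, and the logarithm of its mean is $NI+\kappa N^{1/3}+o(N^{1/3})$, with constants that we identify. The known exponential martingales of the network give the true exponent $I$ if and only if $\beta$ does not exceed an explicit threshold, which is finite when duplication is faster than admission. When duplication is at least six times faster, there is a range of capacities in which $\kappa$ is positive and proportional to a zero of the Airy function. In two other ranges we obtain an exact equivalent of the mean.
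\end{abstract}

\section{Introduction}

This paper deals with the time at which a large storage network with unreliable servers first runs out of space. The network is that of El Kharroubi and El Masmari \cite{EE}. New files arrive at rate $\xi N$ and are stored in two copies. Each copy is erased at rate $\mu$, and a total bandwidth $\lambda N$ serves to duplicate the files that have a single copy. At most $F_N$ copies can be stored.

We take $1/\mu$ as the unit of time, so that $\mu=1$. The initial state is deterministic, $S(t)$ is the number of copies at time $t$, and it is assumed everywhere that
\begin{equation}\label{hyp}
F_N=\beta N+O(1),\qquad \beta>\rho\stackrel{def}{=}\lambda+2\xi,\qquad \limsup_{N\to\infty}\frac{S(0)}{N}<\beta .
\end{equation}
This is the under-loaded regime. In \cite[Section 4]{EE} saturation is found to be unlikely, and the network is replaced by the one with infinite capacity studied in \cite{EL}. No time horizon is given for this replacement.

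Let $T_N$ be the first time at which an admission or a duplication is refused. Our main result (Theorem~\ref{main}) is that $T_N/\E T_N$ converges to an exponential variable and that
\[
\log \E T_N=N I(\beta)+\kappa(\beta)N^{1/3}+o(N^{1/3}).
\]
Moreover the total variation distance between the two networks on $[0,s]$ is $1-\exp(-s/\E T_N)+o(1)$. The replacement is therefore valid on every horizon $o(\E T_N)$, and on no other.

The space-time harmonic functions of \cite[Lemma 5.2]{EE} suggest the exponent
\[
I_0(\beta)=\max_{w\ge1}\Big\{\beta\log w-(\lambda+\xi)(w-1)-\frac{\xi}{2}(w^2-1)\Big\}.
\]
But they are harmonic only where some file has a single copy, and a network that fills up may exhaust these files. This gives three regimes, separated by explicit thresholds $\beta_1\le\beta_2\le+\infty$.

In the free regime, $\beta\le\beta_1$, one has $I=I_0$ and $\kappa=0$. For $\beta<\beta_1$ we give an equivalent of $\E T_N$, of order $N^{-1/2}e^{NI}$. The threshold $\beta_1$ is finite if and only if $\lambda>\xi$. Above it $I>I_0$, and only $o(N^{1/3})$ files have a single copy at time $T_N$. The ratio $I/I_0$ can be arbitrarily large.

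In the corner regime, $\beta_1<\beta\le\beta_2$, one still has $\kappa=0$. For $\beta<\beta_2$ we give an equivalent of order $e^{NI}$, whose constant depends on the parity of $F_N$. If $\lambda\le5\xi$ then $\beta_2=+\infty$.

The sliding regime, $\beta>\beta_2$, is present if $\lambda\ge6\xi$. There is then a non-empty interval $(\beta_2,\beta_3]$ on which the optimal path to saturation runs along the boundary of the state space, $\kappa(\beta)>0$, and
\[
I'(\beta)=\frac12\log\Big(1+\frac{(\sqrt\beta-\sqrt\lambda)^2}{\xi}\Big).
\]
For $\lambda=10\xi$, for example, $\beta_1\approx1.39\rho$, $\beta_2\approx1.76\rho$ and $\beta_3\approx62\rho$. For $\beta=\beta_1$ and for $\beta\ge\beta_2$ we obtain the expansion of $\log\E T_N$, but not an equivalent of $\E T_N$.

Closed networks with duplication were analysed on polynomial time scales in \cite{FR} and \cite{SFR}. For the open network, \cite{EE} treats the saturation time in the overloaded regime, and we know of no earlier asymptotics for it in the under-loaded one. The one-dimensional model for such results is the $M/M/N/N$ queue, see \cite{Rob} and \cite{FRT}. Overflow paths that follow a boundary were studied by Foley and McDonald \cite{FM} for networks with constant rates, where the correction is a power. Airy boundary layers are familiar from the formal ray method, see \cite{DK}. Rigorous cube-root corrections with an Airy constant are known for branching processes in a varying environment \cite{Mal,MZ}, and the mechanism here is the same: a walk is held near an absorbing wall by a linear potential. We also borrow the division of time into blocks from \cite{Mog}, and the integral relation between hitting and return times from \cite{HLV}.

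\paragraph{Outline of the paper.} Section 2 describes the model and expresses $\E T_N$ through an invariant distribution. Section 3 derives the main expansion from the existence of an extremal path. Sections 4, 5 and 6 construct this path in the three regimes and give the explicit formulas.

\section{Stochastic Model}

Let $X_i(t)$ be the number of files with $i$ copies in the network with infinite capacity. The process $X=(X_1,X_2)$ on $\mathbb{N}^2$ has the generator $Q$ given by
\begin{equation}\label{rates}
x\longrightarrow x+\begin{cases}
(0,1)&\text{at rate }\xi N,\\
(1,-1)&\text{at rate }2x_2,\\
(-1,1)&\text{at rate }\lambda N\ind{x_1>0},\\
(-1,0)&\text{at rate }x_1.
\end{cases}
\end{equation}
The last jump is called a loss. Put $S(x)=x_1+2x_2$, $K=F_N+1$ and $\alpha=\xi/\lambda$. The letters $c,C$ denote positive constants independent of $N$.

The network of \cite{EE} is obtained by suppressing the jumps that would give $S>F_N$. The two networks thus coincide before
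\[
T_N=\inf\{t\ge0: S(X(t))\ge K\}.
\]
Since the finite network never visits $\{S\ge K\}$, the total variation distance between their laws on $[0,s]$ is exactly $\Prob(T_N\le s)$.

\subsection{The invariant distribution}

For $\omega>1$,
\[
Q\omega^S\le(1-1/\omega)\,\omega^S\big[N(\xi\omega^2+(\lambda+\xi)\omega)-S\big].
\]
By Foster's criterion $X$ is ergodic, and its invariant distribution $\pi_N$ has all exponential moments. We write $\Prob_\pi$ and $\E_\pi$ for the stationary process. Fix $\omega>1$ and $\beta'$ with $\xi\omega^2+(\lambda+\xi)\omega<\beta'<\beta$. Then $Q\omega^S\le CN\omega^{\beta'N}-\omega^S$ for large $N$, whence
\begin{equation}\label{short}
\Prob_x(T_N\le\sqrt N)\le\omega^{S(x)-K}+e^{-cN},\qquad \Prob_\pi(T_N\le\sqrt N)\le e^{-cN}.
\end{equation}

Let $\sigma_s=\pi_N(S=s)$. The balance of the flows between $\{S\le s\}$ and its complement reads
\begin{equation}\label{cut}
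(s+1)\sigma_{s+1}=(\lambda+\xi)N\sigma_s+\xi N\sigma_{s-1}-\lambda N\pi_N(X_1=0,S=s).
\end{equation}
In particular $\xi N\sigma_{K-1}\le K\sigma_K$. Summing \eqref{cut} over $s\ge K$ then gives $(K-\rho N)\pi_N(S\ge K)\le2K\sigma_K$, so that
\begin{equation}\label{tail}
\sigma_K\le\pi_N(S\ge K)\le C\sigma_K .
\end{equation}

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] $\E_\pi(X_1-\xi N)^2\le CN$.
\item[(b)] The process started at $x$ can be coupled with the stationary one so that they agree from time $\sqrt N$ on with probability $1-o(1)$, uniformly in $x$ with $S(x)\le K$.
\item[(c)] Let $f\ge0$, $v\ge1$ and $p_s=\E_\pi[f(X_1)v^{X_2};S=s]$, with $p=\sum_sp_s<\infty$. Then $p_s\le Cp/\sqrt N$ and $|p_{s+2}-p_s|\le Cp/N$ for all $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $a=x_1-\xi N$ and $n=x_1+x_2-N(\lambda+3\xi)/2$. Then $Qn=-a$ and $Qa=2n-3a+\lambda N\ind{x_1=0}$. As $a<0$ when $x_1=0$,
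\[
Q(a^2+2n^2)\le-6a^2+C(N+S).
\]
Integrate against $\pi_N$ and use $\E_\pi S\le\rho N$, which follows from $QS\le\rho N-S$.

(b) By (a), $\pi_N(X_1\le\xi N/2)\le C/N$. Hence $\pi_N(X_1=j)\le C/N^2$ for some integer $j\in[\xi N/3,\xi N/2]$. In the stationary process $X$, the jumps of $X_1$ from $j$ to $j-1$ have intensity $O(1/N)$. So $X_1\ge\xi N/3$ on $[0,\sqrt N]$ with probability $1-o(1)$.

Let $X'$ start at $x$, and let each type of jump occur in both processes together at the smaller of the two rates. Put $\Delta=X'-X$, $\eta=\alpha/6$ and $d=|\Delta_1|+(1+\eta)|\Delta_2|$. An unshared jump $(1,-1)$ has rate $2|\Delta_2|$ and lowers $d$ by at least $\eta$. An unshared loss has rate $|\Delta_1|$ and lowers $d$ by $1$. While $X_1\ge\xi N/3$, an unshared duplication requires $X_1'=0$. It then has rate $\lambda N\le3|\Delta_1|/\alpha$ and raises $d$ by at most $\eta$. The drift of $d$ is thus at most $-cd$ while $X_1\ge\xi N/3$, and the coupling fails with probability at most $CNe^{-c\sqrt N}+o(1)$.

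(c) Start from the empty network. The pairs (admission time, time of first erasure) of the files form a Poisson process. The files that have had no erasure by time $t$ have not influenced the others, and they correspond to a disjoint part of this process. Letting $t\to\infty$, we see that under $\pi_N$ the vector $X$ is the sum of $(0,U)$ and an independent vector, where $U$ is Poisson with mean $\xi N/2$. The weight $f(X_1)v^{X_2}$ preserves the independence and changes the mean to $\xi vN/2$. The probabilities of this Poisson law are $O(N^{-1/2})$ and their successive differences are $O(N^{-1})$.
\end{proof}

\subsection{The exponential law}

\begin{proposition}\label{expo}
Let $t_N=\big(N(\beta-\rho)\sigma_K\big)^{-1}$. Then $T_N/t_N$ converges in distribution to an exponential variable with mean $1$, and $\E T_N\sim t_N$. If $\pi_N(A_N)=o(\sigma_K)$, then $\Prob(X(T_N)\in A_N)\to0$.
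\end{proposition}

\begin{proof}
Put $p(t)=\Prob_\pi(T_N>t)$. By \eqref{short}, $\pi_N(S\ge K)$ and $1/t_N$ are exponentially small. By \eqref{short} and Lemma~\ref{basic}(b), uniformly in $x$ with $S(x)<K$,
\begin{equation}\label{forget}
\sup_t|\Prob_x(T_N>t)-p(t)|\le\omega^{S(x)-K}+o(1).
\end{equation}
The stationary process leaves $\{S\ge K\}$ only from level $K$, with intensity $K\sigma_K$. Let $\nu$ be the law of the state just after such a jump. A decomposition at the last exit before $t$ gives
\begin{equation}\label{last}
1-p(t)=\pi_N(S\ge K)+K\sigma_K\int_0^t\Prob_\nu(T_N>s)\,ds.
\end{equation}

Fix $J$ and consider $J$ successive jumps, the exit being the first. If $X_1>J$ just before the exit, $X_1$ stays positive during these jumps. Otherwise a loss occurs among them with probability $O(J^2/N)$. Without a loss, $X_1+S=2(X_1+X_2)$ does not decrease, so that $X_1\ge K-S>0$ from the exit until the return to $\{S\ge K\}$. In both cases these jumps of $S$, stopped at the return, converge in law to those of a random walk whose first step is $-1$. Its later steps are $-1,1,2$, with probabilities proportional to $\beta,\lambda,\xi$.

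By the ballot theorem \cite{Tak}, a walk on $\mathbb{Z}$ started at $0$, with steps at least $-1$ and mean step $-m<0$, stays negative forever with probability $m$. For our walk, given the first step, this probability is $1-\rho/\beta$. The $J$ jumps take a time $o(1)$, the walk tends to $-\infty$, and $p$ is $K\sigma_K$-Lipschitz by \eqref{last}. Apply \eqref{forget} after the $J$th jump, and let $N$ and then $J$ tend to infinity. This yields
\[
\sup_{t\ge1}\big|\Prob_\nu(T_N>t)-(1-\rho/\beta)p(t)\big|\longrightarrow0 .
\]
Now \eqref{last} becomes $p(tt_N)=1-\int_0^tp(st_N)\,ds+o(1)$, locally uniformly in $t$. Gronwall's lemma gives $p(tt_N)\to e^{-t}$, and \eqref{forget} transfers this limit to our initial state. By Lemma~\ref{basic}(b), $\sup_x\Prob_x(T_N>2t_N)\le p(t_N)+o(1)\le1/2$ for large $N$. Hence $T_N/t_N$ is uniformly integrable.

For the last claim we may assume $A_N\subset\{S\le K+1\}$. The stationary process enters $A_N$ as often as it leaves it, that is with intensity at most $CN\pi_N(A_N)=o(1/t_N)$. For fixed $t$ it thus avoids $A_N$ on $[0,tt_N]$ with probability $1-o(1)$. The coupling and the limit law of $T_N$ finish the proof.
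\end{proof}

\section{Tilted fluid equations and the saturation time}

Let $1<u(t)<v(t)$, $t\le0$, be continuous piecewise smooth functions which tend to $1$ exponentially fast at $-\infty$ and satisfy
\begin{equation}\label{uv}
\dot u=u-1-\phi u,\qquad \dot v=2(v-u),\qquad\text{with }\phi(t)\ge0 .
\end{equation}
Put $r=v/u$, $L(u,v)=\xi(v-1)+\lambda(r-1)$ and
\[
\Phi(t)=\int_{-\infty}^tL(u,v)\,ds,\qquad g(t,x)=u^{x_1}v^{x_2}e^{-N\Phi(t)} .
\]
From \eqref{rates} one gets
\begin{equation}\label{harm}
(\partial_t+Q)g=-kg,\qquad k(t,x)=\phi x_1+\lambda N(r-1)\ind{x_1=0}\ge0 .
\end{equation}
So under $\Prob_\pi$ the process $M(t)=g(t,X(t))$, $t\le0$, is a supermartingale, and $\E_\pi M(t)\le\lim_{s\to-\infty}\E_\pi M(s)=1$. The functions of \cite[Lemma 5.2]{EE}, with a positive parameter, are the case $\phi=0$, $v=u^2$.

The change of measure associated with $g$ multiplies the four rates in \eqref{rates} by $v$, $1/r$, $r$ and $1/u$. We denote the new law by $\tilde\Prob$. Its fluid equations are
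\begin{equation}\label{fluid}
\dot{\bar x}_1=\frac{2\bar x_2}{r}-\lambda r-\frac{\bar x_1}{u},\qquad
\dot{\bar x}_2=\xi v+\lambda r-\frac{2\bar x_2}{r}.
\end{equation}
Given \eqref{uv}, the second one is equivalent to
\begin{equation}\label{x2}
\frac{d}{dt}\Big(e^{2t}\frac{\bar x_2}{v}\Big)=e^{2t}\Big(\xi+\frac\lambda u\Big).
\end{equation}

\subsection{Two families of solutions}

Define
\[
h(u)=\int_0^1\frac{z\,dz}{1-z+uz}=\frac{u-1-\log u}{(u-1)^2},\qquad \psi(u)=2uh(u)-1,
\]
\[
B(u)=\frac\xi2+\lambda h(u),\qquad
\Lambda(u,v)=(\lambda+\xi)(u-1)+\frac\xi2(u^2-1)+(v-u^2)B(u).
\]
The integral shows that $h$ is decreasing and log-convex, and that $\psi$ increases from $0$ to $1$ on $[1,\infty)$, with $\psi'>0$. From $2h+(u-1)h'=1/u$ one obtains $h'=-\psi/(u(u-1))$ and
\begin{equation}\label{dLambda}
\Lambda_u=\xi+\lambda h'(u)(v-u),\qquad \Lambda_v=B,\qquad (u-1)\Lambda_u+2(v-u)\Lambda_v=L .
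\end{equation}
We use the coordinates
\[
q=1-\frac1u,\qquad \theta=\frac{u^2-v}{(u-1)^2},\qquad y=1-\theta q=\frac{r-1}{u-1}>0,
\]
and the functions
\[
\Gamma(\theta,u)=uq^2\Big(\frac\alpha y-\psi(u)\Big),\qquad H=L(u,v)-q\bar x_1-2\Big(1-\frac1r\Big)\bar x_2 .
\]

The \emph{free arc} $(\theta,\gamma)$ is given by $\phi=0$, $\dot u=u-1$, $\theta$ constant, and
\begin{equation}\label{free}
\bar x_1=\frac{\lambda y}{q^2}\big(\Gamma(\theta,u)-\gamma\big),\qquad
\bar x_2=v\Big(B(u)+\frac{\lambda\gamma}{2(u-1)^2}\Big).
\end{equation}
It satisfies \eqref{uv} and \eqref{x2}, and $H=0$ on it by \eqref{dLambda}. Differentiating $H=0$ gives the first equation of \eqref{fluid}. Every point $(u,v,\bar x)$ with $1<u<v$ and $H=0$ lies on exactly one free arc. The arcs $(\theta,0)$ start from $u=v=1$ at time $-\infty$, and along them $\Phi=\Lambda(u,v)$ and $\bar x=(u\Lambda_u,v\Lambda_v)$.

The \emph{sliding arc} is given, for $r>1+\alpha$, by
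\begin{equation}\label{slide}
\bar x_1=0,\qquad 2\bar x_2=\lambda r^2,\qquad v=1+\frac{(r-1)^2}{\alpha},\qquad u=\frac vr,\qquad \dot r=\alpha u .
\end{equation}
Substitution shows that it satisfies $H=0$, \eqref{fluid}, and the two differential equations \eqref{uv} with
\begin{equation}\label{phi}
\phi=\frac{P(r)}{\alpha vr^2},\qquad P(r)=(1+\alpha)\big(\alpha+(r-1)^2\big)-\alpha r^3 .
\end{equation}

\begin{definition}
An extremal path for $\beta$ is a continuous path $(u,v,\bar x)$ on $(-\infty,0]$ with the following properties.
\begin{enumerate}
\item It starts on a free arc $(\theta,0)$. This may be followed by a piece of the sliding arc, inside which $\phi>0$, and then by a piece of a free arc.
\item $\bar x_1(t)\ge0$ for all $t\le0$.
\item At time $0$, $S(\bar x)=\beta$, $v\le u^2$ and $\bar x_1(u^2-v)=0$.
\end{enumerate}
\end{definition}

\subsection{The main expansion}

Let $-a_0=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$. For an extremal path put $w=\sqrt{v(0)}$ and
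\begin{equation}\label{Ikappa}
I(\beta)=\beta\log w-\Phi(0),\qquad \kappa(\beta)=a_0\int_{-\infty}^0(\lambda r\phi^2)^{1/3}\,dt .
\end{equation}

\begin{theorem}\label{main}
Let $\lambda,\xi>0$ and assume \eqref{hyp}. An extremal path for $\beta$ exists, and
\[
\log\E T_N=NI(\beta)+\kappa(\beta)N^{1/3}+o(N^{1/3}).
\]
The variable $T_N/\E T_N$ converges in distribution to an exponential variable. Uniformly in $s$, the total variation distance on $[0,s]$ between the networks with finite and infinite capacity is $1-\exp(-s/\E T_N)+o(1)$. If $u(0)>w$, then $X_1(T_N)/N^{1/3}\to0$ in probability.
\end{theorem}

Put $G(u,v)=\E_\pi[u^{X_1}v^{X_2}]$, $G_0(v)=\E_\pi[v^{X_2};X_1=0]$ and $R=Ge^{-N\Lambda}$. Integrating \eqref{harm} against $\pi_N$ shows that along every arc $(\theta,0)$
\begin{equation}\label{R}
\dot R=-\lambda N(r-1)G_0(v)e^{-N\Lambda(u,v)},\qquad R(-\infty)=1 .
\end{equation}
These arcs cover $\{1<u<v\}$, so that
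\begin{equation}\label{chernoff}
G(u,v)\le e^{N\Lambda(u,v)}\qquad\text{for }1\le u\le v .
\end{equation}

\begin{lemma}\label{lemG}
The following hold locally uniformly in $\{1<u<v\}$.
\begin{enumerate}
\item[(a)] $G_0e^{-N\Lambda}\le e^{-cN}$ where $\Lambda_u>0$, and $R\le e^{-cN}$ where $\Lambda_u<0$.
\item[(b)] $R\to1$ on the open set of points $(u,v)$ such that $\Lambda_u>0$ on the closed arc from $(1,1)$ to $(u,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), apply \eqref{chernoff} to $G_0(v)\le G(u-\delta,v)$ and to $G(u,v)\le G(u+\delta,v)$, with $\delta$ small.

For (b), in view of (a) it is enough to integrate \eqref{R} over the part $u\le1+\delta$ of the arc. There $\frac12\Lambda(1,v^2)-\Lambda(u,v)=-\xi(u-1)+O((u-1)^2)$. By Lemma~\ref{basic}(a), $G_0(1)\le C/N$. The Cauchy--Schwarz inequality and \eqref{chernoff} give
\[
G_0(v)e^{-N\Lambda(u,v)}\le\big(G_0(1)G(1,v^2)\big)^{1/2}e^{-N\Lambda(u,v)}\le CN^{-1/2}e^{-cN(u-1)}.
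\]
Since $(r-1)\,dt=y\,du$, this part contributes $O(N^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Extremal paths are constructed in Sections 4 to 6, by calculus alone. Fix one, and put $\varepsilon=N^{-1/3}$. We shall prove
\begin{equation}\label{goal}
\E_\pi M(0)\le e^{-(\kappa-o(1))/\varepsilon},\qquad \pi_N(S\ge K)\ge e^{-NI-(\kappa+o(1))/\varepsilon}.
\end{equation}
Since $u(0)\ge w$, we have for $j\ge0$
\[
\pi_N(S\ge K,X_1\ge j)\le C\,(w/u(0))^je^{-NI}\,\E_\pi M(0).
\]
Take $j=0$, and then $j=\delta/\varepsilon$ with any $\delta>0$. All the assertions then follow from \eqref{goal}, \eqref{tail} and Proposition~\ref{expo}.

\medskip\noindent\emph{Upper bound.}
There is nothing to prove if the path does not slide. Otherwise fix $[t_1,t_2]$ in the interior of the sliding period, and $A>0$. Put
\[
Y(t)=\varepsilon^2\big(X_2(t)-N\bar x_2(t)\big),\qquad \zeta=\inf\{t\ge t_1:|Y(t)|\ge A\}.
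\]
As $v-u\ge ce^t$, the pairs $(u,v\pm\varepsilon e^{2t})$ satisfy the requirements of \eqref{uv} for large $N$. Let $M^\pm$ be their supermartingales. With $\eta=\pm\varepsilon e^{2t}/v$, relation \eqref{x2} gives
\[
M^\pm/M=(1+\eta)^{X_2}e^{-N\eta\bar x_2}.
\]
On $[t_1,t_2]$ this is at least $e^{(cA-C)/\varepsilon}$ when $\pm Y\ge A$, with $c,C$ independent of $A$. By optional stopping, for $A$ large enough,
\begin{equation}\label{exit}
\E_\pi[M(t_2);\zeta\le t_2]\le\E_\pi[M(\zeta);\zeta\le t_2]\le2e^{-(cA-C)/\varepsilon}\le e^{-\kappa/\varepsilon}.
\end{equation}

Fix $0<a<a_0$ and $\delta>0$. Put $D=\lambda r$, $E=a(D\phi^2)^{1/3}$ and
\[
f_0(t,z,z')=e^{-zz'/(rD)}\,\mathrm{Ai}\big((\phi/D)^{1/3}z-a\big),\qquad
\mathcal L=D\partial_z^2+\frac{2z'}{r}\partial_z-\phi z,
\]
for $t\in[t_1,t_2]$, $z\ge0$ and $|z'|\le A+1$. The function $f_0$ is positive, and it decays with all its derivatives faster than any exponential of $z$. The Airy equation gives
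\[
\mathcal Lf_0=-\Big(E+\frac{z'^2}{r^2D}\Big)f_0\le-Ef_0 .
\]
For $f=f_0+\delta'$ this yields $\mathcal Lf\le-Ef+\delta'(E-\phi z)$. The last term is positive only on a compact set, so $\mathcal Lf\le-(E-\delta)f$ if $\delta'>0$ is small.

Evaluate $f$ at $z=\varepsilon x_1$, $z'=\varepsilon^2(x_2-N\bar x_2(t))$, with $|z'|\le A$, and let $\tilde Q$ be the generator of $\tilde\Prob$. By \eqref{harm},
\[
(\partial_t+Q)(gf)=g\,(\partial_t+\tilde Q-k)f .
\]
Suppose $x_1>0$. The jumps $(1,-1)$ and $(-1,1)$ have tilted rates $DN+2z'/(r\varepsilon^2)$ and $DN$, and they move $(z,z')$ by $\pm(\varepsilon,-\varepsilon^2)$. By Taylor's formula, together with $-kf$ they contribute $\varepsilon^{-1}\mathcal Lf+O(1)$. Admissions contribute $\varepsilon^{-1}\xi v\,\partial_{z'}f+O(1)$, which is cancelled by $\partial_t$ up to $O(1)$ because $\dot{\bar x}_2=\xi v$. Losses contribute $O(1)$. If $x_1=0$, then $(\partial_t+\tilde Q)f=O(N^{2/3})$ while $kf\ge cN$. In both cases, for large $N$,
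\[
(\partial_t+Q)(gf)\le-\varepsilon^{-1}(E-2\delta)\,gf .
\]
As $\delta'\le f\le C$, optional stopping at $\zeta\wedge t_2$ gives
\[
\E_\pi[M(t_2);\zeta>t_2]\le C\exp\Big(-\varepsilon^{-1}\int_{t_1}^{t_2}(E-2\delta)\,dt\Big).
\]
Add \eqref{exit} and use $\E_\pi M(0)\le\E_\pi M(t_2)$. Then let $a\uparrow a_0$, $\delta\downarrow0$, and let $[t_1,t_2]$ fill the sliding period. This is the first bound in \eqref{goal}.

\medskip\noindent\emph{Lower bound.}
Choose $t_0<0$ so that $\phi=0$ and $\bar x_1>0$ on a neighbourhood of $(-\infty,t_0]$. By Lemma~\ref{lemG}(b), the measure $m_N(x)=\pi_N(x)g(t_0,x)$ has total mass $1-o(1)$. Apply \eqref{chernoff} with $u(t_0)$ or $v(t_0)$ multiplied by $e^{\pm1/\sqrt N}$. Markov's inequality then shows that $m_N$ gives mass at least $1/2$ to $\{|x-N\bar x(t_0)|\le C\sqrt N\}$. By \eqref{harm} and Girsanov's formula, for every set $\mathcal A$,
\begin{equation}\label{FK}
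\E_\pi[M(0);X(0)\in\mathcal A]=\sum_xm_N(x)\,\tilde\E_{t_0,x}\Big[e^{-\int_{t_0}^0k(t,X(t))\,dt};X(0)\in\mathcal A\Big].
\end{equation}

Put $Z(t)=\varepsilon(X(t)-N\bar x(t))$, and let $\phi^+\ge\phi$ be continuous and positive on $[t_0,0]$. Since $\bar x_1\ge0$ and $\phi\bar x_1=0$, the inequality $Z_1>0$ implies $X_1>0$ and $k\le\phi^+Z_1/\varepsilon$. We only use trajectories with $X_1>0$. So we may drop the indicator in \eqref{rates} and replace the loss rate by its positive part. The tilted drift is then Lipschitz in $x$, uniformly in $N$, and equals $N\dot{\bar x}(t)$ at $N\bar x(t)$.

Start at a time $t'\to t$ with $|Z(t')|=O(N^{1/6})$. Over a time $O(\varepsilon)$ the drift moves $Z$ by $O(N^{-1/6})$. By the martingale central limit theorem \cite[Theorem 7.1.4]{EK}, $s\mapsto Z(t'+\varepsilon s)-Z(t')$ converges to a centred planar Brownian motion. Its covariance $\Sigma(t)$ is the sum over the four jumps $e$ of $ee^{\top}$ times the fluid rate of $e$. It is continuous in $t$ and non-degenerate, and $D(t)=\Sigma_{11}(t)/2$ equals $\lambda r$ during the sliding period.

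Fix $0<\delta<1$. Put $\mathcal B=(\delta,2\delta)^2$ and $E^+=a_0(D\,(\phi^+)^2)^{1/3}$. Let $W$ be the above Brownian motion started at $z\in\overline{\mathcal B}$. We claim that for all large $\ell$, uniformly in $t$ and $z$,
\begin{equation}\label{BM}
\E\Big[e^{-\phi^+(t)\int_0^\ell W_1(s)\,ds};\ \min_{[0,\ell]}W_1>0,\ W(\ell)\in\mathcal B\Big]\ge\frac{2c}{\sqrt\ell}\,e^{-\ell E^+(t)},
\end{equation}
with $c$ independent of $\ell$. Indeed $-D\partial_z^2+\phi^+z$ on $(0,\infty)$, with the Dirichlet condition, has discrete spectrum. Its lowest eigenvalue is $E^+$, with the positive eigenfunction $\mathrm{Ai}((\phi^+/D)^{1/3}z-a_0)$. The eigenfunction expansion gives a lower bound of order $e^{-\ell E^+}$ for the conditions on $W_1$, uniform in $t$ by scaling. The Brownian motion $W_2-\Sigma_{12}W_1/\Sigma_{11}$ is independent of $W_1$ and gives the factor $\ell^{-1/2}$.

Divide $[t_0,0]$ into blocks of equal length $(\ell+o(1))\varepsilon$. Consider a block starting at time $t$ with $Z\in\mathcal B$, and the event that $Z_1$ stays positive and $Z$ ends in $\mathcal B$. For large $N$, the expectation of $e^{-\int k}$ on this event is at least $c\ell^{-1/2}e^{-\ell E^+(t)}$, for every block and starting point. Otherwise a subsequence along which $t$ and $Z(t)$ converge would contradict \eqref{BM}, by weak convergence and Fatou's lemma.

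The first $O(N^{1/6})$ blocks serve to bring $Z$ from $|Z|\le CN^{1/6}$ into $\mathcal B$. In each of them we ask $Z$ to stay within distance $2$ of its starting point, and to end within $\delta/4$ of a prescribed point at distance at most $1$. By the same convergence, each such event has probability bounded below. These blocks last a time $o(1)$, during which $X_1\ge cN$ and $k=0$. They cost a factor $e^{-O(N^{1/6})}$.

The Markov property and \eqref{FK} now give
\[
\liminf_{N\to\infty}\varepsilon\log\E_\pi[M(0);Z(0)\in\mathcal B]\ge-\int_{t_0}^0E^+dt-\frac{|t_0|}{\ell}\log\frac{\sqrt\ell}{c}.
\]
The right-hand side tends to $-\kappa$ as $\ell\to\infty$ and then $\phi^+\downarrow\phi$ almost everywhere. At time $0$ we have $\bar x_1\log u+\bar x_2\log v=\beta\log w$. So on $\{Z(0)\in\mathcal B\}$, for large $N$, we have $S\ge K$ and $M(0)\le e^{NI+C\delta/\varepsilon}$, with $C$ independent of $\delta$. Letting $\delta\downarrow0$ gives the second bound in \eqref{goal}.
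\end{proof}

\begin{remark}
The three regimes correspond to the shape of the extremal path. For small $\beta$ it avoids the boundary $x_1=0$. For larger $\beta$ it meets this boundary only at its end, the corner $(0,\beta/2)$. The sliding regime begins when it first becomes tangent to the boundary.
\end{remark}

\section{The free regime}

If $\lambda>\xi$, let $u_1$ be the root of $\psi(u_1)=\alpha$ and put
\[
\beta_1=(\lambda+\xi)u_1+\xi u_1^2 .
\]
Otherwise put $u_1=\beta_1=+\infty$. On the free arc $(0,0)$,
\[
v=u^2,\qquad \bar x_1=\lambda u(\alpha-\psi(u)),\qquad S(\bar x)=(\lambda+\xi)u+\xi u^2 .
\]
Let $w_0>1$ be the root of $(\lambda+\xi)w_0+\xi w_0^2=\beta$. When $\beta\le\beta_1$, this arc stopped at $u=w_0$ is an extremal path.

\begin{theorem}\label{thfree}
Under \eqref{hyp} the following hold.
\begin{enumerate}
\item If $\beta\le\beta_1$, then $I(\beta)=I_0(\beta)$, $\kappa(\beta)=0$, and $X_1(T_N)/N$ converges in probability to $\lambda w_0(\alpha-\psi(w_0))$.
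\item If $\beta<\beta_1$, then
\[
\E T_N\sim\frac{\sqrt{2\pi(\beta+\xi w_0^2)}}{(\beta-\rho)\sqrt N}\;w_0^{\,K}\,e^{-N\Lambda(w_0,w_0^2)} .
\]
\item If $\beta>\beta_1$, then $I(\beta)>I_0(\beta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. We have $I_0(\beta)=\beta\log w_0-\Lambda(w_0,w_0^2)$, which is \eqref{Ikappa}. By \eqref{chernoff} with $v=w_0^2$ and $u$ on either side of $w_0$,
\[
\pi_N\big(S\ge K,\ |X_1-N\bar x_1(0)|\ge\delta N\big)\le Ce^{-N(I+c)}.
\]
The last part of Proposition~\ref{expo} applies.

2. For any $w>1$ put $e_0=\lambda+\xi$ and $e_1=\beta/w-\xi w$. Given numbers $c_N\ge c\,G(w,w^2)/\sqrt N$, put
\[
\tau_s=w^s\sigma_s/c_N,\qquad \chi_s=w^s\pi_N(X_1=0,S=s)/c_N .
\]
By Lemma~\ref{basic}(c), $\tau_s=O(1)$ and $\tau_{s+2}-\tau_s=O(N^{-1/2})$ uniformly in $s$. So \eqref{cut} becomes
\begin{equation}\label{rec}
e_1\tau_{s+1}=e_0\tau_s-\lambda\chi_s+o(1)\qquad\text{for }s=K+O(1).
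\end{equation}

Take $w=w_0$ and $c_N=e^{N\Lambda(w,w^2)}/\sqrt N$. Then $e_1=e_0$, and $\chi_K\to0$ by Lemma~\ref{lemG}(a). Hence $\tau_{K+1}-\tau_K\to0$. By Lemma~\ref{lemG}(b), $G(u,u^2)\sim e^{N\Lambda(u,u^2)}$ uniformly for $u$ near $w$. Thus, under the law proportional to $w^s\sigma_s$, the variable $(s-K)/\sqrt N$ is asymptotically centred normal with variance $\beta+\xi w^2$. Average $\tau_s$ over $|s-K|\le\delta\sqrt N$ and let $\delta\downarrow0$. This gives $\tau_K\to(2\pi(\beta+\xi w^2))^{-1/2}$, and Proposition~\ref{expo} concludes.

3. Here $\Lambda_u(w_0,w_0^2)<0$. So $\Lambda(u,w_0^2)<\Lambda(w_0,w_0^2)$ for some $u\in(w_0,w_0^2)$, while $\sigma_K\le w_0^{-K}e^{N\Lambda(u,w_0^2)}$ by \eqref{chernoff}.
\end{proof}

\section{The corner regime}

From now on $\lambda>\xi$ and $\beta>\beta_1$. By \eqref{dLambda}, $\Lambda_u$ vanishes on the curve $v=V(u)$, and there $2v\Lambda_v=b(u)$ and $\theta=\Theta(u)$, where
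\[
V(u)=u+\frac{\alpha}{|h'(u)|},\qquad b(u)=2V(u)B(u),\qquad \Theta(u)=\frac1q\Big(1-\frac{\alpha}{\psi(u)}\Big).
\]
The properties of $h$ give $V'>1$. They also give $b'>0$, because $b=\xi V+2\lambda uh+2\xi h/|h'|$. Moreover $b(u_1)=\beta_1$ and $b(\infty)=\infty$. On the arc $(\theta,0)$,
\begin{equation}\label{x1}
\bar x_1=\lambda(u-1)\psi(u)\big(\theta-\Theta(u)\big).
\end{equation}
Differentiation, using $(uq^2\psi)'=q^2$, gives
\begin{equation}\label{dGamma}
\partial_\theta\Gamma=\frac{\alpha uq^3}{y^2},\qquad
\partial_u\Gamma=\frac{q}{y^2}\Big[\alpha\Big(y+\frac1u\Big)-qy^2\Big].
\end{equation}
Since $\Gamma(\Theta(u),u)=0$, the derivative $\Theta'(u)$ has the sign of
\begin{equation}\label{sign}
\alpha\big(u-1-u\psi(u)\big)-\psi(u)^2 .
\end{equation}
The definition of $\Theta$ shows that $\Theta'>0$ on $(1,u_1]$. Let $u_2>u_1$ be the first zero of \eqref{sign} in $(1,\infty)$, or $+\infty$ if there is none, and put
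\[
\beta_2=b(u_2).
\]
Let $\beta_1<\beta\le\beta_2$. By \eqref{x1}, the arc $(\Theta(u),0)$ stopped at $u=b^{-1}(\beta)$ is an extremal path. It ends with $\theta>0$, that is with $u(0)>w$.

\begin{theorem}\label{thcorner}
Assume \eqref{hyp} with $\beta_1<\beta\le\beta_2$, and put $u=b^{-1}(\beta)$, $v=V(u)$, $w=\sqrt v$. Then $I(\beta)=\beta\log w-\Lambda(u,v)$ and $\kappa(\beta)=0$. If $\beta<\beta_2$, then
\[
\E T_N\sim\frac{\pi(v-u)\sqrt{2\lambda v|h'(u)|b'(u)}}{(\beta-\rho)\,m}\;\frac{e_0^2-e_1^2}{e_j}\;w^Ke^{-N\Lambda(u,v)},
\]
where $m=\lambda v/u-\beta u/v$, $e_0=\lambda+\xi$, $e_1=\beta/w-\xi w$, and $j\in\{0,1\}$ is the parity of $K=F_N+1$.
\end{theorem}

\begin{proof}
Only the equivalent needs a proof. Define the functions
\[
\Lambda_0(v')=\Lambda(V^{-1}(v'),v'),\qquad f_N=\sqrt N\,G_0\,e^{-N\Lambda_0}.
\]
On the curve $v=V(u)$ we have $\Lambda_{uu}=\lambda|h'|V'>0$ and $2v\Lambda_0'(v)=b(u)$.

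\emph{Step 1: the limit of $f_N$.} Let $v'$ range over a compact part of $(V(u_1),V(u_2))$. Consider the arc with $\gamma=0$ that passes through $(V^{-1}(v'),v')$ at time $0$. By \eqref{x1}, $\bar x_1=u\Lambda_u$ is positive before time $0$ and has a simple zero at time $0$. When $v'=v$, \eqref{fluid} gives $\dot{\bar x}_1(0)=-m$, so $m>0$. By Lemma~\ref{lemG}, $R(-\delta)\to1$ and $R(\delta)\to0$ for small $\delta$. Hence \eqref{R} gives, uniformly in $v'$,
\begin{equation}\label{conv}
\lambda\sqrt N\int_{-\delta}^{\delta}(r(t)-1)f_N(v(t))\,e^{-N[\Lambda(u(t),v(t))-\Lambda_0(v(t))]}\,dt\longrightarrow1 .
\end{equation}
The bracket equals $\dot{\bar x}_1^{\,2}\,t^2/(2u^2\Lambda_{uu})+O(|t|^3)$, the coefficient being evaluated at time $0$.

By \eqref{conv}, every interval of length $N^{-1/2}$ in such a compact set contains a point where $f_N\le C$. Since $\log G_0(e^p)$ is convex in $p$, the second derivative of $\log f_N(e^p)$ is at least $-CN$. These two facts show that $f_N$ is bounded on compact subsets of $(V(u_1),V(u_2))$. The functions $z\mapsto e^{Cz^2}f_N(ve^{z/\sqrt N})$ are then convex and bounded on bounded sets. So every subsequence of $f_N(ve^{z/\sqrt N})$ has a further subsequence converging locally uniformly to a bounded continuous function $f(z)$.

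Take $v'=ve^{z/\sqrt N}$ in \eqref{conv}. By dominated convergence, with $r=v/u$,
\[
\lambda(r-1)\int_{\mathbb R}f\big(z+2(1-1/r)t\big)\exp\Big(-\frac{m^2t^2}{2u^2\Lambda_{uu}}\Big)dt=1\qquad\text{for all }z .
\]
Convolution with a Gaussian is injective on bounded continuous functions. Therefore $f$ is the constant $m/\big(\lambda(v-u)\sqrt{2\pi\Lambda_{uu}}\big)$, and the whole sequence converges.

\emph{Step 2: the boundary probabilities.} By Step 1, under the law on $\mathbb N$ proportional to $v^i\pi_N(0,i)$, the variable $(i-\beta N/2)/\sqrt N$ is asymptotically centred normal. Its variance is $v(v\Lambda_0')'=vb'/(2V')$. Apply Lemma~\ref{basic}(c) with the indicator of $\{0\}$, and average as in Theorem~\ref{thfree}. For $i=\beta N/2+O(1)$ this gives
\begin{equation}\label{chi}
Ne^{-N\Lambda(u,v)}v^i\pi_N(0,i)\longrightarrow\chi=\frac{m}{\lambda\pi(v-u)\sqrt{2\lambda v|h'|b'}} .
\end{equation}

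\emph{Step 3: the level $K$.} First, $e_1=2\lambda wh(u)>0$. The function $u'\mapsto L(u',v)-\beta(1-u'/v)$ is convex, vanishes at $u$, and has slope $-m/u<0$ there. So its value $(w-1)(e_0-e_1)$ at $w<u$ is positive, and $e_0>e_1$.

The function $J(z)=\Lambda(z,z^2)-\Lambda_0(z^2)$ has derivative $e_0-e_1>0$ at $w$. For $z$ near $w$ we have $z<V^{-1}(z^2)$, hence $R(z,z^2)\le e^{-NJ(z)}$ by \eqref{chernoff}. Integrating \eqref{R} along the arc $(0,0)$, we get
\[
R(w,w^2)\le e^{-NJ(w+\delta)}+\lambda\sqrt N\int_w^{w+\delta}f_N(z^2)e^{-NJ(z)}dz\le CN^{-1/2}e^{-NJ(w)} .
\]
That is, $G(w,w^2)\le CN^{-1/2}e^{N\Lambda(u,v)}$. So \eqref{rec} holds with $c_N=e^{N\Lambda(u,v)}/N$. By \eqref{chi}, $\chi_s\to\chi$ for even $s$, while $\chi_s=0$ for odd $s$. Write \eqref{rec} for two consecutive values of $s$ and use $\tau_{s+2}-\tau_s\to0$. Solving these two equations gives
\[
\tau_K=\frac{\lambda\chi\,e_j}{e_0^2-e_1^2}+o(1).
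\]
Proposition~\ref{expo} completes the proof.
\end{proof}

\section{The sliding regime}

It remains to treat the case where $u_2<\infty$ and $\beta>\beta_2$. On the sliding arc \eqref{slide}, $u$ increases with $r$ from $1$ to $\infty$. Let $\theta^*(u)$ be the value of $\theta$ there. One finds $y=\alpha r/(r-1-\alpha)$, and this is the only positive root of the bracket in \eqref{dGamma}. Consequently
\begin{equation}\label{star}
\partial_u\Gamma(\theta,u)\text{ has the sign of }\theta-\theta^*(u),\qquad \Theta'\text{ has the sign of }\theta^*-\Theta .
\end{equation}
The equations \eqref{uv} give $\dot\theta=-2\phi u(v-u)/(u-1)^3$. By \eqref{phi}, $(\theta^*)'$ thus has the sign of $-P(r)$.

By \eqref{star}, $\theta_2=\Theta(u_2)$ equals $\theta^*(u_2)$. Since $H=0$ and $\bar x_1=0$ on both arcs at this point, the arc $(\theta_2,0)$ joins the sliding arc there, at $r_2=\sqrt{\beta_2/\lambda}$. As $\theta^*>\Theta$ before $u_2$, we have $(\theta^*)'(u_2)\le\Theta'(u_2)=0$, that is $P(r_2)\ge0$. Let $r_3\ge r_2$ be the largest root of $P$, let $u_3,\theta_3$ be the corresponding values of $u,\theta^*$, and put
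\[
\beta_3=\lambda r_3^2 .
\]
The cubic $P$ satisfies $P(0)>0>P(1+\alpha)$. It is therefore positive on $(r_2,r_3)$ and negative beyond $r_3$. So $\theta^*$ decreases on $[u_2,u_3]$ and increases afterwards. It remains positive after $u_2$, because $\theta_2>0$ and $y$ decreases with $r$.

\subsection{Paths that end by sliding}

For $\beta_2<\beta\le\beta_3$, follow the arc $(\theta_2,0)$ up to $u_2$, and then the sliding arc up to $r=\sqrt{\beta/\lambda}$. This is an extremal path with $u(0)>w$.

\begin{theorem}\label{thslide}
Assume \eqref{hyp} with $\beta_2<\beta\le\beta_3$. Then
\begin{align*}
I(\beta)&=I(\beta_2)+\frac12\int_{\beta_2}^{\beta}\log\Big(1+\frac{(\sqrt s-\sqrt\lambda)^2}{\xi}\Big)ds,\\
\kappa(\beta)&=a_0\lambda^{1/3}\int_{r_2}^{\sqrt{\beta/\lambda}}\frac{P(r)^{2/3}}{(\alpha+(r-1)^2)^{5/3}}\,dr>0 .
\end{align*}
One has $\beta_2<\beta_3<\infty$ if $\lambda\ge6\xi$, and $\beta_2=+\infty$ if $\lambda\le5\xi$.
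\end{theorem}

\begin{proof}
On the sliding arc, $H=0$ gives $\frac{d}{dt}(\bar x_2\log v-\Phi)=\dot{\bar x}_2\log v$. This is the formula for $I$. The formula for $\kappa$ follows from \eqref{phi}, \eqref{Ikappa} and $dt=r\,dr/(\alpha v)$.

The discriminant of $P$ is $\alpha^2(1+\alpha)^3(5-27\alpha)$. If $\alpha\ge1/5$ it is negative, so $P<0$ on $(1+\alpha,\infty)$. Since $u_2<\infty$ implies $P(r_2)\ge0$, we get $u_2=\infty$.

We have $0.653<\psi(10)<0.654$. So if $\alpha\le1/6$, the expression \eqref{sign} is negative at $u=10$, and $u_2<10$. If $r_2$ were equal to $r_3$, then $\theta^*$ would increase after $u_2$. By \eqref{star}, $\Theta$ decreases wherever it exceeds $\theta^*$, so it could never exceed it. This contradicts $\Theta'(10)<0$.
\end{proof}

\begin{remark}
Fix $\beta>\lambda$ and let $\xi\to0$. By \eqref{sign}, $u_2\to1$, hence $r_2\to1$ by \eqref{slide}. Also $r_3\to\infty$, since $P(r)\to(r-1)^2$. Theorem~\ref{thslide} then gives $I(\beta)\to\infty$, whereas $I_0(\beta)\le\beta\log(\beta/\lambda)-\beta+\lambda$. The ratio $I/I_0$ is therefore unbounded.
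\end{remark}

\subsection{Paths that end on a free arc}

\begin{proposition}
For every $\beta>\beta_3$ there is an extremal path with $u(0)>w$.
\end{proposition}

\begin{proof}
We define a path for each $\theta\ge\theta_3$. If $\theta<\theta_2$, follow the arc $(\theta_2,0)$, and then the sliding arc up to the point $u_0\in(u_2,u_3]$ where $\theta^*(u_0)=\theta$. Continue on the free arc $(\theta,\gamma(\theta))$ with $\gamma(\theta)=\Gamma(\theta,u_0)$. If $\theta\ge\theta_2$, follow the arc $(\theta,0)$ throughout, and put $u_0=u_2$ and $\gamma(\theta)=0$.

Fix a terminal value $u>u_3$, and consider the continuous function
\[
\theta\longmapsto\Gamma(\theta,u)-\gamma(\theta),\qquad \theta_3\le\theta<1/q .
\]
It is negative at $\theta_3$ by \eqref{star}, and it tends to $+\infty$ at $1/q$. Its derivative is $\partial_\theta\Gamma(\theta,u)-\partial_\theta\Gamma(\theta,u_0)$ for $\theta_3<\theta<\theta_2$, and $\partial_\theta\Gamma(\theta,u)$ for $\theta>\theta_2$. Both are positive by \eqref{dGamma}. So it has a unique zero $\theta(u)$, which is continuous in $u$. The path with this parameter ends at $u$ with $\bar x_1=0$ and $\theta>0$.

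We check that $\bar x_1\ge0$ before the end. The function $\Gamma(\theta,\cdot)-\gamma(\theta)$ is non-negative at $u_0$ and vanishes at $u$. By \eqref{star} and the shape of $\theta^*$, it first increases and then decreases on $[u_0,u]$. It is therefore non-negative there, and $\theta(u)\le\theta^*(u)$. On $(1,u_2]$ we have $\bar x_1\ge0$ by \eqref{x1}.

Finally, the terminal value of $S(\bar x)=2\bar x_2$ is continuous in $u$. It tends to $\beta_3$ as $u\downarrow u_3$, because $\theta_3\le\theta(u)\le\theta^*(u)$. By \eqref{x2} it is at least $\xi v\ge\xi u$. It thus takes every value $\beta>\beta_3$.
\end{proof}

An extremal path has now been constructed for every $\beta>\rho$, with $u(0)>w$ whenever $\beta>\beta_1$. This completes the proof of Theorem~\ref{main}.

\end{document}
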